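\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ty}{\tilde y}
\newcommand{\ts}{\tilde s}

\title{\LARGE\bf How much can adaptive refinement save?\\ Tight bounds for abstractions in a Kantorovich metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case size of a Markov chain abstraction of a dynamical system, when the error is measured in the Kantorovich metric of Banse, Romao, Abate and Jungers. For a system with $q$ outputs, uniform memory reaches accuracy $\eps$ with $\eps^{-\alpha}$ states, where $\alpha=\log_2 q$. Using tree codes, we construct piecewise affine expanding maps on which every measurable partition needs a constant fraction of this number. Hence no refinement rule improves on brute force by more than a constant factor in the worst case.

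For invertible measure-preserving systems the optimal size is smaller, namely $\Theta((\eps\log(1/\eps))^{-\alpha})$. It cannot be reached by refining future outputs. We attain it with a memory window that covers past and future outputs and advances by occasional jumps.
\end{abstract}

\section{Introduction}

A finite abstraction replaces a dynamical system by a model on which verification and control design become finite problems. When only sampled trajectories are available, a natural choice is a Markov chain: one partitions the state space and records how often each cell is mapped to each other cell, as in Ulam's method \cite{Ulam}. The cost of using the model grows with the number of cells, so the partition has to be chosen with care.

In \cite{L4DC}, the cells are all the output words of a given length, and their number is exponential in this length. Banse, Romao, Abate and Jungers \cite{Source} propose to lengthen only selected words of future outputs. The selection is guided by a Kantorovich metric built on the Cantor distance. Their journal paper \cite{TAC} treats invertible systems and also allows cells that depend on past outputs. Both papers show on examples that adaptivity helps. They leave open what this, or any other way of choosing cells, can guarantee.

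We answer this question up to constant factors, for every fixed number $q\geq2$ of outputs. The results are collected in Table~\ref{tab:results}.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
Cells & All systems & Invertible and\\
 & & measure-preserving\\ \hline
Words of one length & $\eps^{-\alpha}$ & $\eps^{-\alpha}$\\
Adaptive future words \cite{Source} & $\eps^{-\alpha}$ & $\eps^{-\alpha}$\\
Past and future words \cite{TAC} & --- & $(\eps\log\frac1\eps)^{-\alpha}$\\
Arbitrary measurable sets & $\eps^{-\alpha}$ & $(\eps\log\frac1\eps)^{-\alpha}$
\end{tabular}
\caption{Worst-case number of cells needed for accuracy $\eps$, with $\alpha=\log_2q$. Each entry is an upper and a lower bound, up to factors depending only on $q$.}
\label{tab:results}
\end{table}

The closest lower bounds we know are those of Delimpaltadakis and Gleizer \cite{DG}. They apply rate-distortion theory to nondeterministic abstractions, with a Euclidean error between a trajectory and the set that encloses it. Here only output laws are compared, so a chain need not track individual trajectories and those bounds do not apply. Realization theory bounds the size of a chain by the rank of a Hankel matrix, see e.g.\ \cite{Huang}. Such bounds hold for all labeled chains, and for that reason cannot exceed the square root of ours (Remark~\ref{rem:rank}). The complexity and continuity of the metric itself are studied in \cite{BAJ}.

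We borrow two tools from other areas. Tree codes are due to Schulman \cite{Schulman}. We use their random time-invariant version \cite{SH} and the suffix decoding rule of \cite{FGOS}. Minimizers were introduced for fingerprinting documents and genomes \cite{Winnow,Roberts}, and the separate treatment of periodic words follows an idea in \cite{KK}.

Our contribution has two main parts. Theorem~\ref{thm:lower} gives systems that uniform memory $n$ represents exactly with $q^n$ cells, while any partition with $(1-\eta)q^n$ cells has error at least of order $\eta2^{-n}$. Theorem~\ref{thm:upper} gives every invertible measure-preserving system an abstraction with $(1+o(1))q^m$ cells and error $O(2^{-m}/m)$, and a simple example shows that this order is optimal.

\paragraph*{Outline} Section~\ref{sec:lower} contains the definitions and the lower bound for arbitrary partitions. Section~\ref{sec:inv} deals with invertible systems, and ends with a single system that is hard at every accuracy. Proofs are given in the appendices.

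\paragraph*{Notations} The alphabet is $\A=\{0,\dots,q-1\}$, and $\alpha=\log_2q$. Concatenation of words is written $uv$, and $y_{i:j}=(y_i,\dots,y_j)$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1\{\cdot\}$ for an indicator, and $z_+=\max\{z,0\}$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $q$.

\section{A lower bound for all partitions}\label{sec:lower}

\subsection{Preliminaries}

\begin{defn}[Dynamical system]
A \emph{system} $S=(X,\A,F,H)$ consists of a bounded Euclidean Borel set $X$ of positive volume and Borel maps $F:X\to X$ and $H:X\to\A$. Its outputs are $y_t=H(F^t(x))$, where $x$ is drawn from the normalized Lebesgue measure $\lambda$ on $X$. It is \emph{measure-preserving} if $F$ preserves $\lambda$. It is \emph{invertible} if $F$ is a bijection, in which case $y_t$ is defined for all $t\in\mathbb Z$.
\end{defn}

For $w\in\A^n$, let $[w]=\{x:y_{0:n-1}=w\}$. As in \cite[Assumption~1]{Source}, we suppose that a class $[w]$ of measure zero is empty. All our examples satisfy that assumption in full.

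A labeled Markov chain $\Sigma$ has finitely many states, an initial law $\mu$, a transition matrix $P$, and a label in $\A$ for each state. We write $\ts_t$ and $\ty_t$ for its state and label at time $t\geq0$. If $\mu P=\mu$, the chain is \emph{stationary}, and we extend it to $t\in\mathbb Z$.

\begin{defn}[Abstraction]
A \emph{partition} $\xi$ is a finite family of disjoint Borel sets of positive measure, called \emph{cells}, such that $H$ is constant on each cell and both $x$ and $F(x)$ lie in a cell for almost every $x$. The \emph{abstraction} $\Sigma_\xi$ is the chain on the cells, labeled by $H$, with
\[
\mu_C=\lambda(C),\qquad P_{C,C'}=\frac{\lambda(C\cap F^{-1}(C'))}{\lambda(C)}.
\]
We call $\xi$ an \emph{adaptive partitioning} if each cell is a class $[w]$.
\end{defn}

These are the transition probabilities described in words in \cite{Source} and defined in \cite[Definition~1]{TAC}. As in \cite{Source}, they are taken to be known exactly. If $S$ is measure-preserving, then $\Sigma_\xi$ is stationary, and each pair $(\ts_t,\ts_{t+1})$ has the law of the pair of cells containing $x$ and $F(x)$.

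Let $\delta_n(S,\Sigma)$ be the total variation distance between the laws of $y_{0:n-1}$ and $\ty_{0:n-1}$. It is nondecreasing in $n$. Summing the recursion of \cite[Theorem~1]{Source} shows that the Kantorovich metric between the two output laws is
\begin{equation}\label{eq:d}
d(S,\Sigma)=\sum_{n\geq1}2^{-(n+1)}\delta_n(S,\Sigma),
\end{equation}
see also \cite[Theorem~1]{BAJ}. The reader may take \eqref{eq:d} as the definition.

\begin{defn}[Optimal size]
$N(S,\eps)$ is the least number of cells of a partition $\xi$ with $d(S,\Sigma_\xi)\leq\eps$. The same minimum over adaptive partitionings is $N_{\rm ad}(S,\eps)$.
\end{defn}

The \emph{brute-force} partition of memory $n$ consists of the nonempty classes $[w]$ with $w\in\A^n$. Started at $[w]$, its chain first outputs $w$. Thus $\delta_n=0$ and $d\leq2^{-(n+1)}$. For $\eps<1/2$, the choice $n=\lceil\log_2(1/\eps)\rceil-1$ gives
\begin{equation}\label{eq:brute}
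N(S,\eps)\leq N_{\rm ad}(S,\eps)\leq\eps^{-\alpha}.
\end{equation}

Our lower bounds end with a form of the familiar fact that the past of a chain influences its future only through the current state.

\begin{lem}\label{lem:neck}
Consider a stationary chain with $N$ states, a set $R\subseteq\A^n$, and a function $D$ of $(\ts_t)_{t\leq0}$ with values in $\A^n$. There is a set $T\subseteq R$ with $|T|\leq N$ such that
\[
\PP(\ty_{0:n-1}=D\in R)\leq\PP(\ty_{0:n-1}\in T).
\]
\end{lem}

\subsection{Expanding maps built from tree codes}

The next lemma is the known existence of time-invariant tree codes \cite{Schulman,SH}. We prove the version we need for completeness. Fix a prime $p$ with $64q^2<p<128q^2$.

\begin{lem}\label{lem:code}
For every $n$ there are $h_1,\dots,h_n\in\mathbb Z_p$ with the following property. If $1\leq\ell\leq n$ and $z\in\{1-q,\dots,q-1\}^\ell$ has $z_1\neq0$, then more than $\ell/2$ of the sums
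\[
c_k(z)=\sum_{j=1}^kh_{k+1-j}z_j,\qquad k=1,\dots,\ell,
\]
are nonzero modulo $p$.
\end{lem}

We write this code into the slopes of a perturbation of the map $x\mapsto qx\bmod1$.

\begin{exmp}\label{ex:hard}
Let $n\geq2$. For $u=(u_1,\dots,u_n)\in\A^n$, let $\phi(u)\in\{0,\dots,p-1\}$ be the residue of $\sum_{j=1}^{n-1}h_{n-j}u_j$. Define a probability vector $g(u)$ on $\A$ by
\begin{gather*}
g_a(u)=\frac{1-\beta(u)}q+\beta(u)\mathbf 1\{a=u_n\},\\
\beta(u)=\frac{1+\phi(u)}{2qp}.
\end{gather*}
Since $\beta(u)$ does not depend on $u_n$, we also have $\sum_{b\in\A}g_a(vb)=1$ for all $a\in\A$ and $v\in\A^{n-1}$.

Let $X=[0,1)$ and $H(x)=\lfloor qx\rfloor$. For $u\in\A^n$, let $J_u$ be the half-open interval of points whose base-$q$ expansion starts with $u$. Cut each $J_{av}$ into consecutive half-open intervals $J_{avb}$, $b=0,\dots,q-1$, of lengths $q^{-n}g_a(vb)$. Let $F$ map $J_{avb}$ onto $J_{vb}$ by an increasing affine map. We call this system $S_n$.
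\end{exmp}

Viewed on the circle, $F$ is continuous and has degree $q$. Its slopes $1/g_a(u)$ lie in $[2q/3,4q/3]$, so it is expanding and Lipschitz uniformly in $n$. Every class $[w]$ is an interval of positive length. The vector $g$ is the conditional law of the previous output given the current state, that is, a $g$-function in the sense of \cite{Keane}.

\begin{lem}\label{lem:sys}
Let $\Delta=(\sqrt8\,qp)^{-1}$.
\begin{enumerate}
\item In $S_n$, the word $y_{0:n-1}$ is uniform on $\A^n$. For every $a\in\A$ and every Borel set $B$,
\begin{equation}\label{eq:back}
\lambda([a]\cap F^{-1}(B))=\int_Bg_a(y_{0:n-1})\,d\lambda.
\end{equation}
In particular, $S_n$ is measure-preserving.
\item Let $y,y'$ be sequences of letters that agree at all negative indices, with $y_{0:n-1}\neq y'_{0:n-1}$. There is $\ell\in\{1,\dots,n\}$ such that
\[
\|g(y_{t:t+n-1})-g(y'_{t:t+n-1})\|\geq\Delta
\]
for more than $\ell/2$ of the times $t\in\{1-\ell,\dots,0\}$.
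\end{enumerate}
\end{lem}

\subsection{The lower bound}

A cell may be an arbitrary set, with no relation to output words. Nevertheless, along the paths of an accurate abstraction, the current cell must reveal the value of $g$.

\begin{lem}\label{lem:predict}
Let $\xi$ be a partition for $S_n$, and let $\gamma(C)$ be the average of $g(y_{0:n-1})$ over the cell $C$. Then, in the chain $\Sigma_\xi$,
\[
\EE\|\gamma(\ts_0)-g(\ty_{0:n-1})\|^2\leq3\,\delta_{n+1}(S_n,\Sigma_\xi).
\]
\end{lem}

The past cells therefore carry a noisy encoding of the next $n$ outputs. The noise may come in bursts, but the maximal ergodic inequality bounds its density in all intervals ending at the present time. This is what a tree code needs to recover all $n$ outputs, and Lemma~\ref{lem:neck} then forces the chain to be large.

\begin{thm}\label{thm:lower}
Let $n\geq2$ and $\kappa=2^{-23}q^{-6}$. Every partition $\xi$ for $S_n$ with $N$ cells satisfies
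\[
\delta_{n+1}(S_n,\Sigma_\xi)\geq\kappa\,(1-Nq^{-n}),
\]
and hence $d(S_n,\Sigma_\xi)\geq\kappa\,2^{-(n+2)}(1-Nq^{-n})$. The brute-force partition with $q^n$ cells has $d=0$.
\end{thm}

\begin{cor}\label{cor:all}
As $\eps\to0$, both $\sup_SN(S,\eps)$ and $\sup_SN_{\rm ad}(S,\eps)$ are $\Theta(\eps^{-\alpha})$. This remains true if $S$ ranges only over measure-preserving, piecewise affine circle maps with slopes in $[2q/3,4q/3]$.
\end{cor}

The corollary covers the algorithm \textsc{Refine} of \cite{Source}, with any look-ahead or selection criterion. It also covers methods that know $F$ and observe the full state.

\begin{rem}\label{rem:rank}
It matters that the chain comes from a partition. A standard trellis matches the law of $y_{0:2n-1}$ for any system, using at most $4q^n$ states. During the first $n$ steps it stores the prefix already output. It then draws the next $n$ letters from their conditional law, and stores those still to be output. So $O(\eps^{-\alpha/2})$ states suffice for unrestricted, nonstationary chains. No argument valid for all chains, such as a Hankel rank bound, can prove Corollary~\ref{cor:all}.
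\end{rem}

\section{Application to invertible systems}\label{sec:inv}

Lemma~\ref{lem:predict} relies on the fact that the state of $S_n$ does not determine the previous output. In an invertible system it does, and we now find what this is worth. All systems in this section are invertible and measure-preserving.

\subsection{Abstractions with jumping windows}

\begin{defn}[Window rule]\label{def:window}
A \emph{window rule} assigns to each $y\in\A^{\mathbb Z}$ integers $\sigma_t\leq t\leq\tau_t$, $t\in\mathbb Z$, with uniformly bounded lengths $\ell_t=\tau_t-\sigma_t+1$, such that
\begin{enumerate}
\item $(\sigma_t-t,\tau_t-t)$ is a fixed function of $(y_{t+j})_{j\in\mathbb Z}$;
\item $\sigma_t$ and $\tau_t$ are nondecreasing in $t$;
\item every sequence that agrees with $y$ on $[\sigma_0,\tau_0]$ has the same $\sigma_0$ and $\tau_0$.
\end{enumerate}
The cells of the associated partition are the level sets of $x\mapsto(\sigma_0,\tau_0,y_{\sigma_0:\tau_0})$ that have positive measure.
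\end{defn}

By the third condition, each cell is obtained by prescribing the outputs on one interval of time. These are the cells allowed in \cite{TAC}. The next lemma shows that error arises only when the left end of the window moves.

\begin{lem}\label{lem:window}
The partition $\xi$ of a window rule satisfies, for all $n\geq1$,
\[
\delta_n(S,\Sigma_\xi)\leq\EE\big[\mathbf 1\{\sigma_0<\sigma_1\}\,(n-1-\ell_1)_+\big].
\]
\end{lem}

The brute-force window moves at every step. A clock would let a window of length $m$ move only once in about $m$ steps, but storing the clock would multiply the number of states by about $m$. We instead anchor the window to a feature of the outputs that it already contains.

Let $m\geq6$ and $r=\lfloor m/6\rfloor$. A word $v$ has \emph{period} $k$ if $v_i=v_{i+k}$ whenever both letters exist. For $v\in\A^{4r}$, let $\rho(v)$ be the length of its longest prefix with a period in $\{1,\dots,r\}$. Call $v$ \emph{periodic} if $\rho(v)=4r$. A total order on $\A^{4r}$ is \emph{admissible} if the periodic words precede all the others.

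\begin{defn}[Jumping window]\label{def:jump}
Fix an admissible order, and put $V_j=y_{j:j+4r-1}$. Let $j_t$ be the index of the smallest of $V_t,\dots,V_{t+r-1}$, with ties broken to the left. The window at time $t$ has left end and length
\[
\sigma_t=j_t-r+1,\qquad\ell_t=m+(\rho(V_{j_t})-3r)_+.
\]
\end{defn}

The index $j_t$ is a minimizer in the sense of \cite{Winnow,Roberts}. It can move frequently in periodic stretches, which is why the window is longer there. Such stretches are described by few words, so they add few states.

\begin{thm}\label{thm:upper}
Definition~\ref{def:jump} gives a window rule whose partition $\xi$ has at most $(1+rq^{-r})\,q^m$ cells. For every invertible measure-preserving $S$, there is an admissible order for which
\[
\delta_n(S,\Sigma_\xi)\leq\frac{3\,(n-m-1)_+}{r}\quad\text{for all }n\geq1,
\]
and hence $d(S,\Sigma_\xi)\leq(3/r)\,2^{-(m+1)}$. The same bounds hold in expectation for a uniformly random admissible order.
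\end{thm}

With asymptotically the same number of states as brute force, the error guarantee thus improves by a factor proportional to $m$. The random order can be drawn before any data are seen.

\subsection{Optimality}

A de Bruijn cycle of order $n$ is a cyclic word of length $q^n$ in which each word of $\A^n$ occurs exactly once. Such cycles exist for all $q$ and $n$ \cite{dB}.

\begin{exmp}\label{ex:rot}
The system $B_n$ is the rotation $F(x)=x+q^{-n}\bmod1$ of $[0,1)$. On the $i$-th interval of length $q^{-n}$, its output is the $i$-th letter of a de Bruijn cycle of order $n$.
\end{exmp}

\begin{prop}\label{prop:rot}
Every stationary chain $\Sigma$ with $N$ states satisfies $\delta_{n+1}(B_n,\Sigma)\geq(1-Nq^{-n})/(n+1)$.
\end{prop}

\begin{cor}\label{cor:inv}
Let $S$ range over invertible measure-preserving systems. As $\eps\to0$,
\begin{align*}
\sup_SN(S,\eps)&=\Theta\big((\eps\log(1/\eps))^{-\alpha}\big),\\
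\sup_SN_{\rm ad}(S,\eps)&=\Theta(\eps^{-\alpha}).
\end{align*}
\end{cor}

The hard systems above depend on $\eps$. At the price of a lower-order loss, one system serves for all accuracies.

\begin{prop}\label{prop:one}
There is an invertible measure-preserving system $S$ on $[0,1)$ such that, for all small $\eps$,
\[
N(S,\eps)\geq\eps^{-\alpha}\,2^{-O(\sqrt{\log(1/\eps)})}.
\]
\end{prop}

\begin{rem}
Our estimates concern the individual distances $\delta_n$. They therefore apply to a Cantor distance with any base $\theta>1$, with $\alpha=\log_\theta q$ and constants that also depend on $\theta$. For the base $\theta=q$ used in \cite{BAJ}, the two optimal sizes are $\Theta(1/\eps)$ and $\Theta(1/(\eps\log(1/\eps)))$.
\end{rem}

\section{Conclusion and further research}

In the worst case, uniform memory is optimal up to a constant factor among all partitions, even for uniformly expanding Lipschitz maps. For invertible measure-preserving systems, exactly a factor of order $(\log(1/\eps))^\alpha$ can be saved, and cells made of future outputs cannot achieve this. These statements are compatible with the gains observed in \cite{Source,TAC} on particular systems. They show that a general guarantee for adaptive refinement needs further hypotheses.

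We have not optimized the constants. We have also counted states only. A jumping window has more outgoing transitions than a sliding one, so it may need more data, and this trade-off remains to be studied. For invertible systems that do not preserve $\lambda$, our bounds leave a gap of $(\log(1/\eps))^\alpha$.

\begin{thebibliography}{99}
\bibitem{Ulam} S. M. Ulam, \emph{A Collection of Mathematical Problems}. Interscience, 1960.
\bibitem{L4DC} A. Banse, L. Romao, A. Abate, and R. M. Jungers, ``Data-driven memory-dependent abstractions of dynamical systems,'' in \emph{Proc. L4DC}, 2023. arXiv:2212.01926.
\bibitem{Source} A. Banse, L. Romao, A. Abate, and R. M. Jungers, ``Data-driven abstractions via adaptive refinements and a Kantorovich metric,'' arXiv:2303.17618, 2023.
\bibitem{TAC} A. Banse, L. Romao, A. Abate, and R. M. Jungers, ``Data-driven memory-dependent abstractions of dynamical systems via a Cantor-Kantorovich metric,'' \emph{IEEE Trans. Autom. Control}, 2025. arXiv:2405.08353.
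\bibitem{DG} G. Delimpaltadakis and G. Gleizer, ``An information theory of finite abstractions and their fundamental scalability limits,'' arXiv:2512.03977, 2025.
\bibitem{Huang} Q. Huang, R. Ge, S. Kakade, and M. Dahleh, ``Minimal realization problems for hidden Markov models,'' arXiv:1411.3698, 2014.
\bibitem{BAJ} A. Banse, A. Abate, and R. M. Jungers, ``Comparing labeled Markov chains: A Cantor-Kantorovich approach,'' arXiv:2511.18103, 2025.
\bibitem{Schulman} L. J. Schulman, ``Coding for interactive communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{SH} R. T. Sukhavasi and B. Hassibi, ``Linear time-invariant anytime codes for control over noisy channels,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016.
\bibitem{FGOS} M. Franklin, R. Gelles, R. Ostrovsky, and L. J. Schulman, ``Optimal coding for streaming authentication and interactive communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
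\bibitem{Winnow} S. Schleimer, D. S. Wilkerson, and A. Aiken, ``Winnowing: Local algorithms for document fingerprinting,'' in \emph{Proc. ACM SIGMOD}, 2003.
\bibitem{Roberts} M. Roberts, W. Hayes, B. R. Hunt, S. M. Mount, and J. A. Yorke, ``Reducing storage requirements for biological sequence comparison,'' \emph{Bioinformatics}, vol.~20, 2004.
\bibitem{KK} D. Kempa and T. Kociumaka, ``String synchronizing sets: Sublinear-time BWT construction and optimal LCE data structure,'' in \emph{Proc. STOC}, 2019.
\bibitem{Keane} M. Keane, ``Strongly mixing $g$-measures,'' \emph{Invent. Math.}, vol.~16, 1972.
\bibitem{dB} T. van Aardenne-Ehrenfest and N. G. de Bruijn, ``Circuits and trees in oriented linear graphs,'' \emph{Simon Stevin}, vol.~28, 1951.
\bibitem{Petersen} K. Petersen, \emph{Ergodic Theory}. Cambridge University Press, 1983.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:neck}}

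We may assume that $R$ is nonempty. Put $Z=\ty_{0:n-1}$. For each state $s$ of positive probability, let $w_s\in R$ maximize $\PP(Z=w\mid\ts_0=s)$. Given $\ts_0=s$, the variables $Z$ and $D$ are independent. Hence
\[
\PP(Z=D\in R\mid\ts_0=s)\leq\PP(Z=w_s\mid\ts_0=s).
\]
Let $T$ be the set of the words $w_s$, and average over $s$. \qed

\subsection{Proof of Lemma~\ref{lem:code}}

Draw the $h_i$ independently and uniformly, and fix $\ell$ and $z$. The linear map $(h_1,\dots,h_\ell)\mapsto(c_1(z),\dots,c_\ell(z))$ is triangular, with diagonal entries $z_1\not\equiv0\pmod p$. So the $c_k(z)$ are independent and uniform. The probability that at least $\ell/2$ of them vanish is at most $2^\ell p^{-\ell/2}$. There are fewer than $(2q)^\ell$ choices of $z$. The total probability of failure is therefore at most $\sum_{\ell\geq1}(4q/\sqrt p)^\ell$, which is less than $1$ because $\sqrt p>8q$. \qed

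\subsection{Proof of Lemma~\ref{lem:sys}}

\emph{Part 1.} A point of $J_{av}$ has output $a$ and is mapped into some $J_{vb}$. By induction, the first $n$ outputs of a point of $J_u$ form the word $u$. Thus $[u]=J_u$, which has length $q^{-n}$.

If $B\subseteq J_u$, then $[a]\cap F^{-1}(B)$ is the preimage of $B$ under the affine map $J_{au}\to J_u$. Its measure is $g_a(u)\lambda(B)$. Additivity gives \eqref{eq:back}, and summing \eqref{eq:back} over $a$ shows that $F$ preserves $\lambda$.

\emph{Part 2.} Let $f_a\in\mathbb R^\A$ be the $a$-th basis vector minus the uniform probability vector. Then
\[
g(u)-g(u')=\beta(u)f_{u_n}-\beta(u')f_{u'_n}.
\]
We have $\|f_a\|^2=1-1/q\geq1/2$, and $\langle f_a,f_b\rangle<0$ for $a\neq b$. The values of $\beta$ are positive multiples of $1/(2qp)$. It follows that
\begin{equation}\label{eq:sep}
(\phi(u),u_n)\neq(\phi(u'),u'_n)\ \Rightarrow\ \|g(u)-g(u')\|\geq\Delta.
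\end{equation}

Let $i\in\{0,\dots,n-1\}$ be the first index with $y_i\neq y'_i$. If $i=n-1$, take $\ell=1$ and apply \eqref{eq:sep}. Otherwise take $\ell=n-1-i$ and $z_j=y_{i+j-1}-y'_{i+j-1}$ for $1\leq j\leq\ell$. For $1-\ell\leq t\leq0$ we have, modulo $p$,
\begin{align*}
&\phi(y_{t:t+n-1})-\phi(y'_{t:t+n-1})\\
&\qquad\equiv\sum_{s=i}^{t+n-2}h_{n+t-1-s}(y_s-y'_s)=c_{t+\ell}(z).
\end{align*}
Lemma~\ref{lem:code} and \eqref{eq:sep} give the claim. \qed

\subsection{Proof of Lemma~\ref{lem:predict}}

Put $\delta=\delta_{n+1}(S_n,\Sigma_\xi)$ and $Q=\EE\|g(y_{1:n})\|^2$. By \eqref{eq:back}, the conditional law of $y_0$ given $y_{1:n}$ is $g(y_{1:n})$. Hence $\EE\,g_{y_0}(y_{1:n})=Q$. Both $\|g(y_{1:n})\|^2$ and $g_{y_0}(y_{1:n})$ are functions of $y_{0:n}$ with values in $[0,1]$, so
\begin{equation}\label{eq:tests}
\EE\|g(\ty_{1:n})\|^2\leq Q+\delta,\qquad\EE\,g_{\ty_0}(\ty_{1:n})\geq Q-\delta.
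\end{equation}
In the chain, the Markov property and \eqref{eq:back} give
\begin{equation}\label{eq:rev}
\begin{aligned}
&\PP(\ty_0=a\mid\ts_1=C,\ts_2,\ts_3,\dots)\\
&\qquad=\frac{\lambda([a]\cap F^{-1}(C))}{\lambda(C)}=\gamma_a(C).
\end{aligned}
\end{equation}
The second inequality in \eqref{eq:tests} thus reads
\[
\EE\langle\gamma(\ts_1),g(\ty_{1:n})\rangle\geq Q-\delta.
\]
Since $\ts_1$ has law $\mu$, Jensen's inequality on each cell gives $\EE\|\gamma(\ts_1)\|^2\leq Q$. Expanding the square,
\[
\EE\|\gamma(\ts_1)-g(\ty_{1:n})\|^2\leq Q-2(Q-\delta)+Q+\delta=3\delta.
\]
The lemma follows by stationarity. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the maximal ergodic inequality \cite{Petersen}: if $(\chi_t)_{t\in\mathbb Z}$ is a stationary nonnegative sequence and $c>0$, then
\begin{equation}\label{eq:max}
\PP\Big(\sup_{\ell\geq1}\frac1\ell\sum_{t=1-\ell}^0\chi_t>c\Big)\leq\frac{\EE\chi_0}{c}.
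\end{equation}
Ergodicity is not required. Put $\delta=\delta_{n+1}(S_n,\Sigma_\xi)$.

\emph{The decoder.} For $w\in\A^n$, let $y^w$ be the sequence equal to $\ty$ at negative indices and to $w$ on $[0,n-1]$. A time $t\in\{1-n,\dots,0\}$ is a \emph{miss} for $w$ if
\[
\|\gamma(\ts_t)-g(y^w_{t:t+n-1})\|\geq\Delta/2.
\]
Call $w$ \emph{plausible} if, for every $\ell\in\{1,\dots,n\}$, at most $\ell/4$ of the times $1-\ell,\dots,0$ are misses for $w$. The set of plausible words is a function of $(\ts_t)_{t\leq0}$.

At most one word is plausible. Indeed, let $w\neq w'$ and apply part 2 of Lemma~\ref{lem:sys} to $y^w$ and $y^{w'}$. By the triangle inequality, more than $\ell/2$ of the times $1-\ell,\dots,0$ are misses for $w$ or for $w'$. One of the two words then has more than $\ell/4$ misses. Let $D$ be the plausible word if there is one, and a fixed word otherwise.

\emph{Its probability of success.} The sequence
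\[
\chi_t=\mathbf 1\{\|\gamma(\ts_t)-g(\ty_{t:t+n-1})\|\geq\Delta/2\}
\]
is stationary, and it marks the misses of the word $\ty_{0:n-1}$. Lemma~\ref{lem:predict} and Markov's inequality give
\[
\EE\chi_0\leq12\delta/\Delta^2=96q^2p^2\delta.
\]
By \eqref{eq:max} with $c=1/4$, the word $\ty_{0:n-1}$ is plausible with probability at least $1-384q^2p^2\delta$. In that case it equals $D$.

\emph{Counting states.} Apply Lemma~\ref{lem:neck} with $R=\A^n$. Since $y_{0:n-1}$ is uniform and $\delta_n\leq\delta$,
\[
1-384q^2p^2\delta\leq\PP(\ty_{0:n-1}\in T)\leq Nq^{-n}+\delta.
\]
As $384q^2p^2+1\leq385\cdot2^{14}q^6<1/\kappa$, the bound on $\delta$ follows. The bound on $d$ is the term of index $n+1$ in \eqref{eq:d}.

Finally, for the brute-force partition, $\ts_1=[\ty_{1:n}]$ and $\gamma([u])=g(u)$. By \eqref{eq:back} and \eqref{eq:rev}, in both the system and the chain, the probability of a word $aw$ with $|w|\geq n$ is $g_a(w_1,\dots,w_n)$ times that of $w$. The two laws agree on $\A^n$, hence on all words. \qed

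\subsection{Proof of Corollary~\ref{cor:all}}

The upper bounds are \eqref{eq:brute}. For small $\eps$, let $n\geq2$ be the largest integer with $\kappa2^{-(n+3)}>\eps$. Then $2^n\geq\kappa/(16\eps)$, and Theorem~\ref{thm:lower} gives
\[
N(S_n,\eps)>\tfrac12q^n\geq\tfrac12\big(\kappa/(16\eps)\big)^\alpha.
\]
This proves the lower bounds. \qed

\subsection{Proof of Lemma~\ref{lem:window}}

The state $\ts_t$ specifies a window $[\tilde\sigma_t,\tilde\tau_t]$ containing $t$, and a word stored on this window. The pair $(\ts_t,\ts_{t+1})$ has the same law as the corresponding pair of cells in the system. So, almost surely, $\tilde\sigma_t$ and $\tilde\tau_t$ are nondecreasing, consecutive stored words agree where their windows overlap, and $\ts_t$ stores $\ty_t$ at position $t$.

If $j\in[\tilde\sigma_t,\tilde\tau_t]$, monotonicity shows that $j$ belongs to every window between times $t$ and $j$. The letter stored by $\ts_t$ at position $j$ is therefore $\ty_j$. In other words, the stored words agree with the actual outputs of the chain.

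Consider the events
\[
G_t=\{\sigma_t\leq0<\sigma_{t+1},\ \tau_{t+1}\geq n-1\},\qquad t\in\mathbb Z,
\]
and their analogues $\tilde G_t$ for the chain. Each family is pairwise disjoint. The event $G_t$ is determined by the cells at times $t$ and $t+1$. On $G_t$, the union of their windows is $[\sigma_t,\tau_{t+1}]\supseteq[0,n-1]$, so these two cells also determine $y_{0:n-1}$. The same is true in the chain, and thus
\[
\PP(G_t,\ y_{0:n-1}=w)=\PP(\tilde G_t,\ \ty_{0:n-1}=w)
\]
for all $t$ and $w$. The two laws on $\A^n$ have a common part of mass $\sum_t\PP(G_t)$, whence $\delta_n\leq1-\sum_t\PP(G_t)$.

Exactly one $t$ satisfies $\sigma_t\leq0<\sigma_{t+1}$. Using stationarity with $i=-t$, we get
\begin{align*}
\delta_n&\leq\sum_t\PP(\sigma_t\leq0<\sigma_{t+1},\ \tau_{t+1}<n-1)\\
&=\EE\,\big|\{i:\sigma_0\leq i<\sigma_1,\ \tau_1<i+n-1\}\big|.
\end{align*}
The last set is empty unless $\sigma_0<\sigma_1$. It is contained in $[\tau_1-n+2,\sigma_1-1]$, which has $(n-1-\ell_1)_+$ integer points. \qed

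\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{The rule is a window rule.} The first condition of Definition~\ref{def:window} is clear, and $m\leq\ell_t\leq m+r$. We have $t-r+1\leq\sigma_t\leq t$ and $\tau_t\geq t+m-r\geq t+5r$. The window at time $0$ depends only on $y_{0:5r-2}$ and contains $[0,5r-2]$. This gives the third condition.

The sequence $j_t$ is nondecreasing. Otherwise $t+1\leq j_{t+1}<j_t\leq t+r-1$ for some $t$. Both indices would be available at both times, and each would be preferred to the other. Thus $\sigma_t$ is nondecreasing.

Deleting the first letter of a word preserves its periods, so $\rho(V_{j+1})\geq\rho(V_j)-1$. Hence $j+(\rho(V_j)-3r)_+$ is nondecreasing in $j$, and $\tau_t$ is nondecreasing in $t$.

\emph{The number of cells.} A word $z=y_{0:5r-2}$ determines the window and its length $\ell(z)$. It accounts for at most $q^{\ell(z)-(5r-1)}$ cells. The number of cells is thus at most the average of $q^{\ell(z)}$ over $z\in\A^{5r-1}$.

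If $\ell(z)>m$, one of $V_0,\dots,V_{r-1}$ has a prefix of length $3r+1$ with a period $k\leq r$. The fraction of such $z$ is at most
\[
r\sum_{k=1}^rq^{k-3r-1}\leq rq^{-2r}.
\]
The average is therefore at most $q^m+rq^{-2r}q^{m+r}$, as claimed.

\emph{The probability of a jump.} Let
\[
E=\{j_0<j_1,\ V_{j_1}\text{ is not periodic}\}.
\]
Draw the admissible order uniformly, independently of $x$. We show that $\PP(E)\leq3/r$.

On $E$, none of $V_1,\dots,V_r$ is periodic, since periodic words come first. Moreover $j_0=0$ or $j_1=r$, since otherwise both would be the preferred index in $\{1,\dots,r-1\}$. We distinguish two cases.

The event that $V_0$ is periodic while $V_1,\dots,V_r$ are not has pairwise disjoint translates by $0,\dots,r$. By stationarity, its probability is at most $1/(r+1)$.

Now fix $x$ such that none of $V_0,\dots,V_r$ is periodic. These words are distinct, because $V_i=V_j$ with $0<j-i\leq r$ would give $V_i$ the period $j-i$. Their relative order is uniform, so each of the events $j_0=0$ and $j_1=r$ has probability $1/r$.

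Adding the two cases gives $\PP(E)\leq3/r$. In particular, this inequality holds for some fixed order.

\emph{The error.} Let $n\leq m+r+1$. If $V_{j_1}$ is periodic, then $\ell_1=m+r\geq n-1$. In all cases $\ell_1\geq m$. For each fixed order, Lemma~\ref{lem:window} therefore gives
\[
\delta_n\leq(n-m-1)_+\,\PP(E).
\]
For $n>m+r+1$ the claimed bound exceeds $1$. This proves the bounds on $\delta_n$, for the order chosen above and in expectation. Finally, by \eqref{eq:d},
\[
d\leq\frac3r\,2^{-(m+2)}\sum_{k\geq1}k2^{-k}=\frac3r\,2^{-(m+1)},
\]
which completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:rot}}

Put $\delta=\delta_{n+1}(B_n,\Sigma)$. By stationarity, with probability at least $1-n\delta$, all the words $\ty_{t-n:t}$ with $0\leq t<n$ occur in the cycle. A word of length $n$ has a unique continuation in the cycle. On this event, $\ty_{0:n-1}$ is thus a fixed function of $\ty_{-n:-1}$. Since $y_{0:n-1}$ is uniform, Lemma~\ref{lem:neck} gives $1-n\delta\leq Nq^{-n}+\delta$. \qed

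\subsection{Proof of Corollary~\ref{cor:inv}}

Let $m\geq6$ be the least integer with $3\cdot2^{-(m+1)}/\lfloor m/6\rfloor\leq\eps$. Then $2^m=\Theta(1/(\eps\log(1/\eps)))$, and Theorem~\ref{thm:upper} gives $N(S,\eps)\leq\frac32q^m$.

Let $n$ be the largest integer with $2^{-(n+3)}/(n+1)>\eps$. Then $2^n$ has the same order as $2^m$. All abstractions of $B_n$ are stationary, so Proposition~\ref{prop:rot} and \eqref{eq:d} give $N(B_n,\eps)>q^n/2$. As $q=2^\alpha$, the first statement follows.

For the second statement, extend $S_n$ to $[0,1)^2$. The output at $(x,z)$ is $H(x)$, and for $x\in J_{au}$, with $a\in\A$ and $u\in\A^n$, we set
\[
\hat F(x,z)=\Big(F(x),\ \sum_{b<a}g_b(u)+g_a(u)z\Big).
\]
This map sends $J_{au}\times[0,1)$ affinely, with determinant $1$, onto a horizontal strip of $J_u\times[0,1)$. These strips tile the square, so the new system is invertible and measure-preserving. It has the same output process as $S_n$, and hence the same abstractions from adaptive partitionings. The proof of Corollary~\ref{cor:all} now applies. \qed

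\subsection{Proof of Proposition~\ref{prop:one}}

Cut $[0,1)$ into consecutive half-open intervals of lengths $2^{-j}$, $j\geq1$. Let $S$ act on the $j$-th interval as a scaled copy of $B_{j^2}$. Fix a large $i$, and put
\[
n=i^2,\quad M=(i+1)^2,\quad\omega=2^{-i},\quad\eta=4^{1-i}.
\]
The $i$-th cycle contains $q^n$ words of length $M$. Let $R$ consist of those that occur in no cycle of smaller index. The number of words removed is at most
\[
\sum_{j<i}q^{j^2}\leq2q^{(i-1)^2}\leq\eta q^n.
\]
On the intervals of index $j<i$, no word of $R$ is output. On those of index $j>i$, the word $y_{0:M-1}$ is uniform, so it lies in $R$ with probability at most $q^{n-M}\leq\eta$. With $E_t=\{y_{t:t+M-1}\in R\}$, we obtain
\begin{gather*}
\PP(E_0)\geq\omega-\eta,\qquad\PP(E_0\setminus E_1)\leq2\eta,\\
\PP(y_{0:M-1}\in T)\leq\omega|T|q^{-n}+\eta\quad\text{for }T\subseteq R.
\end{gather*}

Consider a partition with at most $q^n/2$ cells, and put $\delta=\delta_{M+1}$. Its chain is stationary. So the words $\ty_{t:t+M-1}$ with $-M\leq t\leq0$ all lie in $R$ with probability at least $\omega-\eta-\delta-M(2\eta+\delta)$. On this event the outputs follow the $i$-th cycle, so $\ty_{0:M-1}$ is a fixed function of $\ty_{-n:-1}$ and belongs to $R$. Lemma~\ref{lem:neck} gives
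\[
\omega-\eta-\delta-M(2\eta+\delta)\leq\omega/2+\eta+\delta.
\]
For large $i$ we have $(2M+2)\eta\leq\omega/4$. Hence $\delta\geq\omega/(4M+8)$, and
\[
d\geq2^{-(M+2)}\delta\geq2^{-i^2-4i}.
\]
Given a small $\eps$, take the largest $i$ with $2^{-i^2-4i}>\eps$. Then $N(S,\eps)>q^{i^2}/2$ and $i^2\geq\log_2(1/\eps)-O(\sqrt{\log(1/\eps)})$, which is the claim. \qed

\end{document}
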